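# A Short Proof of the Worst-Case Bounds for the Rolling Horizon Approach in Stochastic Fixed Charge Transportation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertazzi and Maggioni determined the worst-case performance of the rolling horizon approach for a problem in which an uncertain demand must be shipped within $H$ periods, at unit costs in $[m,M]$ with $m>0$. We give a short proof of their four worst-case theorems, valid for every reduced time horizon $W<H$. With fixed costs, the ratio to the optimal cost is unbounded. With no fixed costs and no capacity limits, the tight bound is $M/m$ for deterministic demand, and $\max\{M/m,H-1\}$ for stochastic demand and $W\ge2$. Both upper bounds follow from the decision taken in a single period, and no optimal policy has to be computed.

**Keywords:** Fixed charge transportation problem, Multi-stage stochastic programming, Rolling horizon, Worst-case analysis.

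## 1. Introduction

In the *fixed charge transportation problem*, a shipment incurs a fixed cost and a cost per unit (see [5] for the single-sink case). Bertazzi and Maggioni [2] introduced a stochastic multi-stage version and analyzed the *rolling horizon approach* for it. This heuristic repeatedly optimizes over the next $W$ periods and implements only the first decision (see [4] for a bibliography, [1] and [8] for worst-case results in lot sizing, [6] for error bounds in discounted stochastic programs, and [3] and [7] for later applications to transshipment and waste collection).

The main result of [2] is the worst-case analysis in its Theorems 4–7. In the general problem, the ratio between the heuristic cost and the optimal cost is unbounded for $W=2$. Without fixed costs and capacity limits, the tight bound is $M/m$ for deterministic demand and $W=1,2$, and $\max\{M/m,H-1\}$ for deterministic unit costs and $W=2$. Similar results for $W>2$ are asserted there without proof.

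To our knowledge, the proofs in [2] are the only ones available. They first obtain two formulas for the optimal cost by induction on $H$. They then solve the subproblems explicitly, follow the heuristic from period to period in each case, and construct five worst-case instances.

The contributions of this paper are:

- to derive all three upper bounds from one observation: by the end of the last period of minimum expected cost per unit, the heuristic has shipped the part of the demand that is certain;
- to obtain unboundedness and all tightness statements from two instances;
- to cover, by the same argument, every $W<H$, arbitrary tie-breaking, and, for $W\ge2$, demand and unit costs that are both stochastic.

The model, the heuristic and the values of the bounds are due to [2]. So are the ideas behind our two instances: placing a cheap period just beyond the first subproblem, and letting the inventory cost grow while unit costs stay constant. The new part is the upper bound argument. No result of [2] is used in the proofs.

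Section 2 describes the problem and Section 3 formulates it. Section 4 contains the worst-case analysis, and Section 5 concludes.

## 2. Problem Description

A random demand $L>0$ must be shipped during the periods $t\in T=\{0,\dots,H-1\}$. In period $t$, a capacity $K_t\in(0,\infty]$ can be bought at the fixed cost $Q_t\ge0$, and each unit shipped costs a random amount $P_t\in[m,M]$, where $0<m\le M$. (These bounds are called $m_2$ and $M_2$ in [2].) Each unit still waiting at the end of a period costs $h\ge0$.

The variables $L,P_0,\dots,P_{H-1}$ are independent and have known distributions with finite support. We write $L_{\min}$ for the least value in the support of $L$. As in [2], the demand is observed at the end of period $0$, and $P_t$ at the end of period $t$.

We keep the three cases of [2]:

- **Case 1)** the general problem;
- **Case 2)** $L$ is deterministic, and $K_t=\infty$, $Q_t=0$ for all $t$;
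- **Case 3)** all $P_t$ are deterministic, and $K_t=\infty$, $Q_t=0$ for all $t$.

## 3. A Multi-stage Stochastic Programming Formulation

A *policy* specifies whether capacity is bought, $x_t\in\{0,1\}$, and the quantity shipped, $y_t\ge 0$. It must satisfy $y_t\le K_tx_t$ (with $\infty\cdot0=0$) and $\sum_{t\in T}y_t=L$ in every scenario. The pair $(x_0,y_0)$ is constant, and for $t\ge1$ the pair $(x_t,y_t)$ is a function of $L,P_0,\dots,P_{t-1}$.

A unit shipped in period $t$ has waited $t$ periods, and $y_t$ is independent of $P_t$. The expected total cost of a policy is therefore

$$
\sum_{t\in T}\big[Q_t\,\mathbb E(x_t)+c_t\,\mathbb E(y_t)\big],\qquad\text{where } c_t=\mathbb E(P_t)+ht. \tag{1}
$$

Let $z^*$ be the minimum of (1) over all policies. We call $c_t$ the *rate* of period $t$. It satisfies

$$
m+ht\le c_t\le M+ht. \tag{2}
$$

## 4. Worst-Case Analysis of the Rolling Horizon Approach

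Fix $1\le W<H$. The rolling horizon approach of [2] works as follows. In each period $t\le H-2$, it solves the model of Section 3 on the *window* $\{t,\dots,\min(t+W,H)-1\}$, requiring the whole residual demand

$$
S_t=L-\sum_{k<t}y_k
$$

to be shipped within the window. It then implements the first-stage decision $(x_t,y_t)$, with ties broken arbitrarily. In period $H-1$, it ships whatever remains.

Each subproblem treats $S_t$ as a random demand, and its first-stage decision is common to all scenarios. Thus $y_0,\dots,y_{H-2}$ are constants. Counting waiting time from $t$ rather than from $0$ changes the objective of the subproblem only by the constant $ht\,\mathbb E(S_t)$, so we use the same rates in all subproblems. A one-period subproblem is infeasible when the demand is not deterministic, so that case requires $W\ge2$.

We write $z^{(W+1)S}$ for the expected total cost of the resulting policy. A bound on $z^{(W+1)S}/z^*$ is *tight* if it equals the supremum of this ratio over the instances considered.

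### Case 1): the general problem

**Theorem 1.** *For all $1\le W<H$, the ratio $z^{(W+1)S}/z^*$ is unbounded in Case 1), even with deterministic demand and the same deterministic unit cost in all periods.*

**Proof.** Consider *Instance A*: $L=1$, any capacities $K_t\ge1$, $h>0$, and

$$
(Q_t,P_t)=(q,M)\ \text{ for } t<W,\qquad (Q_t,P_t)=(0,m)\ \text{ for } t\ge W,
$$

where $q\ge0$. In the first subproblem, shipping everything at time $0$ costs $q+M$. Any solution with $y_0<1$ pays at least this much for transportation, plus a positive inventory cost. Hence the heuristic ships everything at time $0$. Shipping at time $W$ instead costs $m+Wh$, so

$$
\frac{z^{(W+1)S}}{z^*}\ge\frac{q+M}{m+Wh}. \tag{3}
$$

Take $m=M$ and let $q\to\infty$. $\square$

### Cases 2) and 3): no fixed costs and no capacity limits

**Theorem 2.** *Let $1\le W<H$, and let $K_t=\infty$ and $Q_t=0$ for all $t$.*

*(i) If the demand is deterministic, then $z^{(W+1)S}/z^*\le M/m$.*

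*(ii) If $W\ge2$, then $z^{(W+1)S}/z^*\le\max\{M/m,\,H-1\}$.*

*For all such $W$, $H$ and all $0<m\le M$, bound (i) is tight in Case 2) and bound (ii) is tight in Case 3).*

**Proof.** Let $D=\mathbb E(L)-L_{\min}$, and let $\tau$ be the **last** period of minimum rate. We claim that *the heuristic has shipped at least $L_{\min}$ units by the end of period $\tau$.*

If the window of $\tau$ has only one period, the whole residual demand is shipped in it. Otherwise, let $c'>c_\tau$ be the least rate among the later periods of this window. A first-stage quantity $y$ is feasible exactly when $0\le y\le\min S_\tau$. By (1), it is best completed by shipping the remainder at rate $c'$, for a total of

$$
c_\tau y+c'\big(\mathbb E(S_\tau)-y\big).
$$

This is strictly decreasing in $y$. Hence $y_\tau=\min S_\tau=L_{\min}-\sum_{k<\tau}y_k$, which proves the claim.

By the claim and (2), the heuristic ships $L_{\min}$ units at rates at most $M+h\tau$. The remaining expected quantity $D$ is shipped at rates at most $M+(H-1)h$. Therefore

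$$
z^{(W+1)S}\le (M+h\tau)\,L_{\min}+\big(M+(H-1)h\big)\,D. \tag{4}
$$

Every policy has $y_0\le L_{\min}$, so it ships an expected quantity of at least $D$ after period $0$. Those periods have rates at least $m+h$, and every period has rate at least $c_\tau\ge m+h\tau$. Therefore

$$
z^*\ge (m+h\tau)\,L_{\min}+(m+h)\,D. \tag{5}
$$

Compare (4) and (5) term by term. The coefficients of $L_{\min}$ have ratio at most $M/m$, and those of $D$ have ratio at most $\max\{M/m,H-1\}$. This proves (ii). It also proves (i), where $D=0$.

We now show tightness. With $q=0$ and $K_t=\infty$, Instance A belongs to both Case 2) and Case 3), and the right-hand side of (3) tends to $M/m$ as $h\to0$.

For the term $H-1$, let $W\ge2$ and consider *Instance B* of Case 3): $P_t=m$ for all $t$, $h>0$, and $L$ equal to $1$ or $2$ with equal probability. Here $\tau=0$, so the claim gives $y_0=1$. The residual demand is then zero in some scenario, which forces the constants $y_1,\dots,y_{H-2}$ to be zero. The heuristic thus ships the second unit, when there is one, at time $H-1$, although it could be shipped at time $1$. Hence

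$$
\frac{z^{(W+1)S}}{z^*}\ge\frac{m+\frac12\big(m+(H-1)h\big)}{m+\frac12(m+h)}\longrightarrow H-1\qquad\text{as } h\to\infty. \qquad\square
$$

Theorem 4 of [2] is Theorem 1 with $W=2$. Theorems 5 and 6 of [2] are Theorem 2(i) with $W=1$ and $W=2$. Theorem 7 of [2] is Theorem 2(ii) with $W=2$ and deterministic unit costs.

## 5. Conclusions

The four worst-case theorems of [2] follow from two instances and the pair of inequalities (4)–(5). The only property of the heuristic needed for the upper bounds is that the certain part of the demand is never held beyond the last cheapest period. This property does not depend on $W$. Consequently, no reduced time horizon $W<H$ improves the worst-case bounds, although a longer one may help on a given instance. The variants of Cases 2) and 3) with finite capacities, which [2] mentions without proof, are not treated here.
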